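\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title{\textbf{Capacity-thick measures, spectral inequality, interpolation inequality and observability for the heat equation in $\R^n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation in $\R^n$ observed through an arbitrary translation-bounded measure, possibly singular. We prove that the spectral inequality, the H\"older-type interpolation inequality and a weighted observability inequality at dyadic instants, each with its usual exponential cost, are equivalent. They hold if and only if the measure is thick in the sense of transfinite diameter. For Lebesgue measure on a set, this gives back the theorem of Wang, Wang, Zhang and Zhang. For each measure, we also determine the optimal exponential rates in the first two inequalities, up to factors depending on $n$. Observability in continuous time follows from these inequalities, but is strictly weaker. We characterize it, with an exact formula for the minimal time, for every translation-bounded measure on the line, and in $\R^n$ for products of such a measure with a capacity-thick one.
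\end{abstract}

\tableofcontents

\section{Introduction}

The object of this paper is the heat equation
\begin{equation}\label{heat}
\partial_tu-\triangle u=0\ \text{ in }(0,\infty)\times\R^n,\qquad u(0,\cdot)=u_0\in L^2(\R^n).
\end{equation}
G.~Wang, M.~Wang, C.~Zhang and Y.~Zhang \cite[Theorem 1.1]{WWZZ} considered observations in $L^2(E)$. They showed that the spectral, interpolation and observability inequalities are each equivalent to the thickness of $E$, that is, to a uniform positive lower bound for the measure of $E$ in the cubes of some fixed size. We look for necessary and sufficient conditions when $\chi_E\dd x$ is replaced by a general measure.

\paragraph{Notation} Let $Q=(-1/2,1/2)^n$, and let $B_N$ be the open ball of radius $N$ about the origin. By \emph{a measure on $\R^n$} we always mean a positive Borel measure $\mu$ which is translation-bounded: $\sup_x\mu(x+Q)<\infty$. Functions are complex-valued. We write $\|\cdot\|$ and $\|\cdot\|_\mu$ for the norms of $L^2(\R^n)$ and $L^2(\mu)$. The Sobolev embedding on unit cubes gives
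\begin{equation}\label{trace}
\|f\|_\mu\le C(\mu)\|f\|_{H^n(\R^n)}.
\end{equation}
The measure $\mu_{x,L}$ on $Q$ is the image of $\mu|_{x+LQ}$ under $y\mapsto(y-x)/L$. The space $\PP_k$ of polynomials of total degree at most $k$ has dimension $m_k=\binom{n+k}{n}$. The $\ell^2$ norm of the coefficients of $p$ is denoted by $[p]$. The letters $c,C$ stand for positive constants which may change from line to line.

\subsection{Thick measures and several inequalities}

Let $V_k(y_1,\dots,y_{m_k})=\det(y_i^\alpha)_{i\le m_k,\,|\alpha|\le k}$ be the Vandermonde determinant. For a finite measure $\nu$ on $\overline Q$, and for a given measure $\mu$ on $\R^n$, put
\[
D_k(\nu)=\Big(\frac1{m_k!}\int|V_k|^2\dd\nu^{\otimes m_k}\Big)^{1/m_k},\qquad
D_k(L)=\inf_{x\in\R^n}D_k(\mu_{x,L}).
\]

\paragraph{Thick and capacity-thick measures}
{\it The measure $\mu$ is thick at scale $L$ if $D_0(L)=\inf_x\mu(x+LQ)>0$, and thick if this holds for some $L$. It is capacity-thick if there are $\gamma,L>0$ with
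\begin{equation}\label{capthick}
D_k(L)\ge\gamma^{k+1}\quad\text{for all }k\ge0 .
\end{equation}}
Two comments explain this definition.
\begin{description}
\item[$(a_1)$] Condition \eqref{capthick} asks that points drawn from $\mu$ in any cube of side $L$ be quantitatively in general position. It is modelled on the transfinite diameter of a compact set $K$,
\[
\mathrm d(K)=\lim_{k\to\infty}\Big(\max_{K^{m_k}}|V_k|\Big)^{\frac{n+1}{nkm_k}} .
\]
This limit exists \cite{Z}, and it is positive exactly when $K$ is not pluripolar in $\mathbb C^n$ \cite{LT}. For $n=1$ it is the logarithmic capacity.
\item[$(a_2)$] For $\delta>0$ we define the \emph{capacity scale} of $\mu$ by
\[
\varrho_\delta=\inf\Big\{L>0:\ \liminf_{k\to\infty}D_k(L)^{1/k}>\delta\Big\}\in[0,\infty].
\]
Its role resembles that of the capacitary radius by which Maz'ya and Shubin \cite{MS} estimate the first Dirichlet eigenvalue.
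\end{description}

In the following inequalities, $C_{spec}$, $C_{Hold}$ and $C_{obs}$ denote best constants, possibly infinite.

\paragraph{The spectral inequality}
{\it Let $C_{spec}(N)$ be the constant in
\[
\|f\|^2\le C_{spec}(N)\|f\|_\mu^2,\qquad f\in L^2(\R^n),\quad \widehat f=0\text{ outside }B_N .
\]
We say that $\mu$ satisfies the spectral inequality if $C_{spec}(N)\le e^{C(1+N)}$ for some $C$ and all $N>0$.}

\paragraph{The H\"older-type interpolation inequality}
{\it Let $C_{Hold}(T,\theta)$ be the constant in
\[
\|u(T)\|^2\le C_{Hold}(T,\theta)\,\|u(T)\|_\mu^{2\theta}\,\|u_0\|^{2(1-\theta)},\qquad u\text{ solving \eqref{heat}}.
\]
We say that $\mu$ satisfies the interpolation inequality if, for each $\theta\in(0,1)$, there is $C$ with $C_{Hold}(T,\theta)\le e^{C(1+1/T)}$ for all $T>0$.}

\paragraph{The observability inequalities}
{\it We say that $\mu$ satisfies the dyadic observability inequality if there is $C$ such that, for all $T>0$ and all solutions of \eqref{heat},
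\begin{equation}\label{dyadic}
\|u(T)\|^2\le e^{C(1+1/T)}\sum_{j\ge0}e^{-1/t_j}\|u(t_j)\|_\mu^2,\qquad t_j=2^{-j}T.
\end{equation}
We say that $\mu$ is observable in time $T$ if there is a finite constant in
\begin{equation}\label{obs}
\|u(T)\|^2\le C_{obs}(T)\int_0^T\|u(t)\|_\mu^2\dd t,\qquad u\text{ solving \eqref{heat}}.
\end{equation}}
Here is the background on these inequalities.
\begin{description}
\item[$(b_1)$] For $\mu=\chi_E\dd x$ with $E$ thick, the spectral inequality is the Logvinenko--Sereda theorem; see Kovrijkine \cite{K}. The equivalence of thickness and \eqref{obs} was found independently in \cite{WWZZ} and by Egidi and Veseli\'c \cite{EV}. Among later developments are sharper costs \cite{NTTV}, manifolds of bounded curvature \cite{DLR} and, on bounded domains, bounded space-time potentials \cite{WZ}.
\item[$(b_2)$] Sets of measure zero were treated by Burq and Moyano \cite{BM} when their dimension is close to $n$. Green, Le Balc'h, Martin and Orsoni \cite{GLMO} reached every dimension above $n-1$ and constructed special observable sets of smaller dimension. Huang, Wang and Wang \cite{HWW} obtained certain sets of dimension $n-1$ by means of logarithmic Hausdorff contents; see also \cite{Crit}. These conditions on the size of the set are sufficient, but not necessary.
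\item[$(b_3)$] By duality, \eqref{obs} is null controllability with controls $f(t,\cdot)\mu$. Likewise, \eqref{dyadic} is null controllability by rapidly decreasing impulses acting at the times $T-t_j$.
\end{description}

\subsection{Aim, motivation and main result}

\noindent{\bf Aim} We want to identify the measures that satisfy the above inequalities, and to read the growth of the constants from the geometry of the measure.

\medskip
\noindent{\bf Motivation} The results in $(b_2)$ show that observation is possible on many sets which Lebesgue measure does not see. Thus the characterization in \cite{WWZZ} should be one case of a criterion involving a finer notion of size. Such a notion is also needed for ordinary thick sets, since the density of $E$ gives only upper bounds for the exponential rates.

\medskip
\noindent{\bf Main Result}
\begin{theorem}\label{main}
For a translation-bounded measure $\mu$ on $\R^n$, the following are equivalent:
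\begin{description}
\item[(i)] $\mu$ is capacity-thick.
\item[(ii)] $\mu$ satisfies the spectral inequality.
\item[(iii)] $\mu$ satisfies the interpolation inequality.
\item[(iv)] $\mu$ satisfies the dyadic observability inequality \eqref{dyadic}.
\end{description}
They imply $C_{obs}(T)\le e^{C(1+1/T)}$ for some $C$ and all $T>0$. Moreover, there are $\delta,c,C>0$, depending only on $n$, such that every $\mu$ satisfies
\begin{equation}\label{rates}
c\varrho_\delta\le\limsup_{N\to\infty}\frac{\ln C_{spec}(N)}N\le C\varrho_\delta,\qquad
c\varrho_\delta^2\le\limsup_{T\to0}T\ln C_{Hold}(T,\tfrac12)\le C\varrho_\delta^2 .
\end{equation}
\end{theorem}

We add some notes on this theorem.
\begin{description}
\item[$(c_1)$] It contains \cite[Theorem 1.1]{WWZZ}; see Corollary \ref{sets}(a). To our knowledge, \eqref{rates} is new also in that setting.
\item[$(c_2)$] A closed set carries a measure satisfying (i)--(iv) if and only if its transfinite diameter in the cubes of some fixed size is bounded below; see Corollary \ref{sets}(b). For a closed $\Z^n$-periodic set, this means that it is not pluripolar. Such sets may have Hausdorff dimension zero.
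\item[$(c_3)$] The steps (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) follow \cite{PW,AEWZ,WWZZ}. The step (i)$\Rightarrow$(ii) uses polynomial approximation in the tradition of Bernstein and Walsh. The point that closes the cycle is that one polynomial which is small in $L^2(\mu_{x,L})$ has a large space of small multiples. This allows us to hide a solution at several instants at once.
\end{description}

\subsection{Extension to observation in continuous time}

For singular measures, \eqref{obs} is weaker than (i)--(iv), and it may require a positive waiting time. On the line, it is governed by the distance from the measure to arithmetic progressions.

Let $\nu$ be a measure on $\R$ which is thick at scale $L$. For $k\in\mathcal K:=\{\frac38,\frac48,\frac58,\dots\}$ and $j\in\Z$, put
\begin{align}
\beta_k(j)&=\min_{|\omega-k|\le1/4,\ \phi\in\R}\ \int_{|y/L-j|\le2}\sin^2\Big(\frac{\omega y}L+\phi\Big)\dd\nu(y),\label{beta}\\
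R(k)&=\sup\Big\{R\in\{0,1,2,\dots\}:\ R\sum_{j=i+1}^{i+R}\beta_k(j)\le1\text{ for some }i\in\Z\Big\}.\label{Rk}
\end{align}
So $R(k)$ is the longest stretch along which $\nu$ stays close to progressions of step about $\pi L/k$. Finally, set
\[
\Phi(T)=\sup_{k\in\mathcal K}R(k)e^{-Tk^2/L^2},\qquad
T_*=L^2\limsup_{k\to\infty}\frac{\ln(1+R(k))}{k^2},
\]
with the convention that $T_*=\infty$ if some $R(k)$ is infinite.

\begin{theorem}\label{line}
Let $\nu$ be a translation-bounded measure on $\R$. If $n=1$, let $\mu=\nu$. If $n\ge2$, let $\mu=\nu\otimes\mu'$, where $\mu'$ is a capacity-thick measure on $\R^{n-1}$. If $\nu$ is not thick, then $\mu$ is not observable in any time. If $\nu$ is thick at scale $L$, then the following hold.
\begin{description}
\item[(a)] There is $C=C(\mu,L)$ such that, whenever $0<\eps<\min\{T,L^2\}$,
\[
e^{-C(1+T)^2/\eps}\,\Phi(T+\eps)^2\le C_{obs}(T)\le e^{C(1+T)^2/\eps}\big(1+\Phi(T-\eps)\big)^2 .
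\]
\item[(b)] $\mu$ is observable in every time $T>T_*$, and in no time $T<T_*$.
\item[(c)] One has $C_{obs}(T)\le e^{C(1+1/T)}$ for some $C$ and all $T>0$ if and only if $R(k)\le e^{C'k}$ for some $C'$ and all $k\in\mathcal K$.
\end{description}
\end{theorem}

\begin{description}
\item[$(d_1)$] Dolecki \cite{Do} computed the minimal time $T_\alpha$ for observation at one point $\alpha$ of the interval $(0,1)$. Our formula gives $T_\alpha$ for the set $\Z\cup(\alpha+\Z)$, and $T_\alpha/2$ for the non-periodic set $\Z\cup\alpha\Z$; see Corollary \ref{examples}. Arithmetic progressions are also the obstruction in the work of Ulanovskii and Zlotnikov \cite{UZ} on space-time sampling at a fixed bandwidth.
\item[$(d_2)$] The proof applies the moment method of Fattorini and Russell \cite{FR} on overlapping intervals. Close eigenvalues are treated together, as in \cite{BBM}. The length \eqref{Rk} is of the type used by Otelbaev for Sturm--Liouville operators. The passage to products adapts the Lebeau--Robbiano iteration \cite{LR} in the transverse variables; for bounded cylinders see \cite{BBGO,ABGMT}.
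\item[$(d_3)$] We do not decide the case $T=T_*$. Nor do we characterize \eqref{obs} for general measures when $n\ge2$. There we show only that capacity-thickness is sufficient and that thickness is necessary.
\end{description}

\subsection{Plan of the paper}
Section 2 contains the proof of Theorem \ref{main} and its consequences for sets. Section 3 is devoted to Theorem \ref{line} and to two examples.

\section{Proof of Theorem \ref{main}}

We establish the cycle (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i), keeping track of the exponential rates. Three standard facts on polynomials will be used. There is $C=C(n)$ such that, for $p\in\PP_k$,
\begin{gather}
\sup_{\overline Q}|p|^2\le2^n[p]^2,\qquad |p(z)|^2\le[p]^2(1+|z|^2)^k\quad(z\in\R^n),\label{P1}\\
[p]\le C^k\|p\|_{L^2(Q)},\label{P2}\\
[p_1]\cdots[p_r]\le C^k[p]\quad\text{if }p=p_1\cdots p_r .\label{P3}
\end{gather}
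Here \eqref{P1} is the Cauchy--Schwarz inequality, \eqref{P2} follows by expansion in Legendre polynomials, and \eqref{P3} is the Gelfond--Mahler inequality \cite{Ma}.

Let $\lambda_k(\nu)$ be the least eigenvalue of the Gram matrix $(\int y^{\alpha+\alpha'}\dd\nu)_{|\alpha|,|\alpha'|\le k}$. Thus
\[
\lambda_k(\nu)=\min\Big\{\int|p|^2\dd\nu:\ p\in\PP_k,\ [p]=1\Big\}.
\]
Put $\lambda_k(L)=\inf_x\lambda_k(\mu_{x,L})$. These numbers do not increase with $k$. Expanding $|V_k|^2$ shows that $D_k(\nu)^{m_k}$ is the determinant of the same matrix. The first lemma compares the two quantities.

\begin{lemma}\label{gram}
Let $\nu$ be a measure on $\overline Q$ of mass at most $M$, where $M\ge1$. Then, with $C=C(n)$,
\[
\lambda_k(\nu)\le D_k(\nu)\qquad\text{and}\qquad D_{2k}(\nu)^{2^n}\le C^{k+1}M^{2^n}\lambda_k(\nu).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $D_k(\nu)$ is the geometric mean of the eigenvalues. For the second, let $p$ be a minimizer for $\lambda=\lambda_k(\nu)$. By \eqref{P1} and \eqref{P3}, each $q\in\PP_k$ satisfies
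\[
\int|pq|^2\dd\nu\le2^n\lambda[q]^2\le C^{k+1}\lambda[pq]^2 .
\]
By \eqref{P1}, all eigenvalues of the Gram matrix of degree $2k$ are at most $\Lambda=2^nM$. By the min-max principle on the subspace $p\PP_k$, at least $m_k$ of them are at most $\Lambda'=\min\{\Lambda,C^{k+1}\lambda\}$. Since $m_k/m_{2k}\ge2^{-n}$, we get $D_{2k}(\nu)\le\Lambda(\Lambda'/\Lambda)^{2^{-n}}$, which gives the claim.
\end{proof}

The next lemma passes from polynomials to band-limited functions.

\begin{lemma}\label{spec}
Suppose that $\lambda_k(L)\ge c_0K^{-k}$ for all $k$, where $c_0>0$ and $K>1$. Then
\[
C_{spec}(N)\le A\,e^{C(n,K)LN}\quad\text{for all }N>0,
\]
with $A$ independent of $N$.
\end{lemma}

\begin{proof}
After a dilation, $L=1$. Put $M=1+\sup_x\mu(x+Q)$ and $b=\sqrt{eK}$. Let $\widehat f$ vanish outside $B_N$, and let $p_x$ be the Taylor polynomial of degree $k$ of $f(x+\cdot)$ at the origin. Then $[p_x]\ge|f(x)|$, and
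\[
\sup_Q|f(x+\cdot)-p_x|\le r(x):=\sum_{|\alpha|>k}\frac{|\partial^\alpha f(x)|}{\alpha!},\qquad
\|r\|\le\sum_{i>k}\frac{(nN)^i}{i!}\|f\|\le b^{-k}e^{bnN}\|f\|.
\]
Applying the hypothesis to $p_x$, we find
\[
c_0K^{-k}|f(x)|^2\le2\int_{x+Q}|f|^2\dd\mu+2Mr(x)^2 .
\]
Integration in $x$ gives
\[
c_0K^{-k}\|f\|^2\le2\|f\|_\mu^2+2MK^{-k}e^{2bnN-k}\|f\|^2 .
\]
For $k=\lceil2bnN+|\ln(4M/c_0)|\rceil$ the last term is at most half of the left side. Hence $C_{spec}(N)\le4K^k/c_0$.
\end{proof}

Lemmas \ref{hold} and \ref{tele} are the steps borrowed from \cite{PW,AEWZ,WWZZ}.

\begin{lemma}\label{hold}
Suppose that $C_{spec}(N)\le Ae^{\sigma N}$ for all $N>0$, with $\sigma>0$. Then there is $A'$ such that, for all $T>0$ and $\theta\in(0,1)$,
\[
C_{Hold}(T,\theta)\le A'(1+1/T)^n\exp\Big(\frac{\sigma^2}{4(1-\theta)T}\Big).
\]
\end{lemma}

\begin{proof}
Split $g\in H^n(\R^n)$ at the frequency $N$. Apply the hypothesis to the low part and \eqref{trace} to the high part. This gives
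\begin{equation}\label{split}
\|g\|^2\le Ce^{\sigma N}\Big(\|g\|_\mu^2+\int_{|\xi|\ge N}(1+|\xi|^2)^n|\widehat g|^2\dd\xi\Big).
\end{equation}
Take $g=u(T)$ with $\|u_0\|=1$, and put $\eta=\|u(T)\|_\mu^2$. The integral in \eqref{split} is at most $C(1+1/T)^ne^{-TN^2}$. If $\eta\ge1$, the required estimate is trivial. If $\eta=0$, let $N\to\infty$. Otherwise choose $N$ with $e^{-TN^2}=\eta$, and use
\[
\sigma N\le(1-\theta)TN^2+\frac{\sigma^2}{4(1-\theta)T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{tele}
The interpolation inequality implies \eqref{dyadic}, and \eqref{dyadic} implies $C_{obs}(T)\le e^{C(1+1/T)}$. If $C_{obs}(T)<\infty$ for some $T$, then $\mu$ is thick.
\end{lemma}

\begin{proof}
Suppose $C_{Hold}(T,2/3)\le e^{C_0(1+1/T)}$. Apply this on $(t_{j+1},t_j)$, an interval of length $t_j/2$. By Young's inequality, for every $w>0$,
\[
\|u(t_j)\|^2\le e^{3C_0/2+3C_0/t_j}w^{-1/2}\|u(t_j)\|_\mu^2+w\|u(t_{j+1})\|^2 .
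\]
Take $w=w_j:=e^{-(6C_0+2)/t_j}$. Since $w_j^2=w_{j+1}$,
\[
w_j\|u(t_j)\|^2-w_{j+1}\|u(t_{j+1})\|^2\le e^{3C_0/2}e^{-1/t_j}\|u(t_j)\|_\mu^2 .
\]
Summing over $j$ gives \eqref{dyadic}.

Next, write \eqref{dyadic} for $T'\in(T/2,T)$ and integrate against $\mathrm dT'/T'$. As $\|u(T)\|\le\|u(T')\|$, we obtain
\[
(\ln2)\|u(T)\|^2\le e^{C(1+2/T)}\int_0^Tt^{-1}e^{-1/t}\|u(t)\|_\mu^2\dd t ,
\]
and $t^{-1}e^{-1/t}\le1$.

Finally, test \eqref{obs} with $u(t,y)=(1+t)^{-n/2}e^{-|y-x|^2/(4(1+t))}$. The left side is a positive number independent of $x$. The integral on the right is at most $T\mu(x+LQ)+o(1)$ as $L\to\infty$, uniformly in $x$. So $D_0(L)>0$ for large $L$.
\end{proof}

The last lemma produces solutions which are almost invisible at any prescribed number of instants.

\begin{lemma}\label{hide}
There are $B,C_1,C_2\ge1$, depending only on $n$, with the following property. Let $L>0$ and $x\in\R^n$, and let $J\ge0$ and $k\ge1$ be integers. Put
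\[
s=2n(J+1)k,\qquad T=\frac{L^2}{Bs},\qquad t_j=2^{-j}T .
\]
Then some solution of \eqref{heat} with $\|u_0\|=1$ satisfies
\begin{align}
\|u(T)\|^2&\ge e^{-C_1s},\label{h1}\\
\|u(t)\|_\mu^2&\le Ae^{C_2s}\qquad(0\le t\le T),\label{h2}\\
\|u(t_j)\|_\mu^2&\le A\big(e^{C_2s}\lambda_k(\mu_{x,L})+e^{-3C_1s}\big)\qquad(0\le j\le J),\label{h3}
\end{align}
where $A$ depends only on $\mu$ and $L$.
\end{lemma}

\begin{proof}
By translation and dilation we take $x=0$ and $L=1$. The number $B\ge16$ is fixed at the end. Until then, $C$ depends only on $n$.

{\it Step 1. Choice of the solution.} Consider the solutions given by
\[
\widehat u(t,\xi)=H(\xi)e^{-(t+T)|\xi|^2},\qquad H\in\PP_s .
\]
Each has the form $u(t,y)=P_t(y)e^{-|y|^2/(4(t+T))}$, where $P_t\in\PP_s$ depends linearly on $H$. Let $p$ be a minimizer for $\lambda=\lambda_k(\mu_{0,1})$. Since
\[
\frac{m_{s-k}}{m_s}=\prod_{i=1}^n\Big(1-\frac k{s+i}\Big)\ge1-\frac{nk}s,
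\]
the subspace $p\PP_{s-k}$ has codimension at most $nkm_s/s$ in $\PP_s$. Therefore the requirements
\begin{equation}\label{div}
P_{t_j}\in p\PP_{s-k},\qquad0\le j\le J,
\end{equation}
amount to at most $m_s/2$ linear conditions on $H$. We fix a solution satisfying them, with $\|u_0\|=1$.

{\it Step 2. Proof of \eqref{h1}.} Put $\widetilde H(z)=H(\sqrt{s/T}\,z)$. By \eqref{P1} and \eqref{P2},
\[
\|u(T)\|^2=\frac{\int|\widetilde H|^2e^{-4s|z|^2}\dd z}{\int|\widetilde H|^2e^{-2s|z|^2}\dd z}
\ge\frac{e^{-ns}C^{-s}}{\int e^{-s|z|^2}\dd z}\ge e^{-C_1s},
\]
where $C_1\ge1$ does not depend on $B$.

{\it Step 3. Proof of \eqref{h2} and \eqref{h3}.} Fix $t\in[0,T]$. Put $h^2=s(t+T)\in[1/B,2/B]$ and $\widetilde P(z)=P_t(hz)$, so that $u(t,hz)=\widetilde P(z)e^{-s|z|^2/4}$. From $\|u(t)\|\le1$ and \eqref{P2} we get
\begin{equation}\label{coef}
[\widetilde P]^2\le B^{n/2}C^s,\qquad [P_t]^2\le h^{-2s}[\widetilde P]^2\le B^{n/2}(CB)^s .
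\end{equation}
Since $1+|z|^2\le4e^{|z|^2/4}$, \eqref{P1} now gives
\[
|u(t,y)|^2\le B^{n/2}C^se^{-Bs|y|^2/8}.
\]
This proves \eqref{h2}. Outside $Q$ we have $Bs|y|^2/8\ge Bs/64+|y|^2$, whence
\[
\int_{\R^n\setminus Q}|u(t)|^2\dd\mu\le B^{n/2}C^se^{-Bs/64}\int e^{-|y|^2}\dd\mu(y).
\]
The last integral is bounded uniformly over the translates of $\mu$. We fix $B$ so large that $Ce^{-B/64}\le e^{-3C_1}$.

If $t=t_j$ with $j\le J$, then $P_t=pq$ by \eqref{div}. So \eqref{P1}, \eqref{P3} and \eqref{coef} give
\[
\int_Q|u(t)|^2\dd\mu\le2^n\lambda[q]^2\le C^s\lambda[P_t]^2\le e^{C_2s}\lambda .
\]
Adding the last two estimates yields \eqref{h3}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Lemmas \ref{gram} and \ref{spec} give (i)$\Rightarrow$(ii). Lemma \ref{hold} gives (ii)$\Rightarrow$(iii). Lemma \ref{tele} gives (iii)$\Rightarrow$(iv) and the bound on $C_{obs}$.

Assume (iv), with the constant $C_0$. Choose first $L$ and then $J$ so that
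\[
C_0B/L^2\le1/2,\qquad 2^JB/L^2\ge C_2+3C_1 .
\]
In the notation of Lemma \ref{hide}, we then have $C_0/T\le s/2$ and
\[
\sum_{j>J}e^{-1/t_j}\le e^{-2^J/T}\le e^{-(C_2+3C_1)s}.
\]
Insert the solution from that lemma in \eqref{dyadic}, and take the infimum over $x$:
\[
e^{-C_1s}\le e^{C_0+s/2}A(J+2)\big(e^{C_2s}\lambda_k(L)+e^{-3C_1s}\big).
\]
Hence
\begin{equation}\label{lam}
\lambda_k(L)\ge e^{-(C_2+3C_1)s}\quad\text{for all large }k .
\end{equation}
Now $s$ is proportional to $k$, the sequence $\lambda_k(L)$ is nonincreasing, and $D_k(L)\ge\lambda_k(L)$. This proves (i).

It remains to show \eqref{rates}. Denote the two upper limits by $\sigma$ and $\kappa$. Testing with a fixed function shows that both lie in $[0,\infty]$. Put $\delta=\frac12e^{-2n(C_2+3C_1)}$.

If $\liminf_kD_k(L)^{1/k}>\delta$, then Lemma \ref{gram} and monotonicity give $\lambda_k(L)\ge c_0K^{-k}$ for all $k$, with $c_0>0$ and $K=K(n)$. So Lemma \ref{spec} yields $\sigma\le C(n)\varrho_\delta$. Lemma \ref{hold} yields $\kappa\le\sigma^2/2$.

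Finally, let $L^2>4B\kappa$, and use Lemma \ref{hide} with $J=0$. For large $k$ we have $C_{Hold}(T,\frac12)^2\le e^{s/2}$, and therefore
\[
e^{-2C_1s}\le e^{s/2}A\big(e^{C_2s}\lambda_k(L)+e^{-3C_1s}\big).
\]
This gives \eqref{lam} with $s=2nk$, so that $\liminf_kD_k(L)^{1/k}\ge2\delta$. Thus $\varrho_\delta^2\le4B\kappa$. The three inequalities together prove \eqref{rates}.
\end{proof}

For sets, the theorem has the following consequences.

\begin{corollary}\label{sets}
\begin{description}
\item[(a)] Let $\mu=\chi_E\dd x$ with $E$ measurable. Then (i)--(iv) are equivalent to the thickness of $E$, and also to observability in one, or in every, time.
\item[(b)] A closed set $E\subset\R^n$ carries a measure satisfying (i)--(iv) if and only if
\[
\inf_{x\in\R^n}\mathrm d\big(E\cap(x+L\overline Q)\big)>0\quad\text{for some }L>0 .
\]
\end{description}
\end{corollary}

\begin{proof}
(a) By Lemma \ref{tele}, it suffices to show that thickness implies (i). The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
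\[
\sup_Q|p|\le(4n/|F|)^k\sup_F|p|
\]
for $p\in\PP_k$ and measurable $F\subset Q$ with $|F|>0$. Let $E'\subset Q$ have measure at least $\gamma$. Let $F$ be the part of $E'$ where $|p|^2\le2\gamma^{-1}\int_{E'}|p|^2$. Then $|F|\ge\gamma/2$. Together with \eqref{P2}, this gives $\lambda_k(\chi_{E'}\dd x)\ge c(n,\gamma)^{k+1}$, and (i) follows from Lemma \ref{gram}.

(b) The transfinite diameter is translation invariant and homogeneous of degree one. If $\nu$ has mass $M$ and is carried by $K$, then $D_k(\nu)\le M\max_{K^{m_k}}|V_k|^{2/m_k}$. So the condition is necessary.

Conversely, let $K\subset\overline Q$ be compact with $\mathrm d(K)\ge d_0>0$. No nonzero polynomial vanishes on $K$, so $\max_{K^{m_k}}|V_k|>0$ for every $k$. Let $\nu_k$ be the uniform probability on $m_k$ points which attain this maximum. Then $D_k(\nu_k)=m_k^{-1}\max|V_k|^{2/m_k}$, and hence $D_k(\nu_k)^{1/k}\to\mathrm d(K)^{2n/(n+1)}$.

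Let $k\ge1$ and $p\in\PP_k$ with $[p]=1$. Testing with $p^r$ and using \eqref{P3}, we get
\[
\lambda_{rk}(\nu_{2rk})\le C^{rk}\sup_K|p|^{2r}.
\]
Apply Lemma \ref{gram}, take $r$-th roots and let $r\to\infty$. This gives $\sup_K|p|\ge c(n,d_0)^k$.

By maximality, the Lagrange polynomials of the points of $\nu_k$ are bounded by $1$ on $K$. Thus $\sup_K|p|\le m_k\|p\|_{L^2(\nu_k)}$. Consequently the probability $\nu=\sum_{k\ge0}2^{-k-1}\nu_k$ satisfies $\lambda_k(\nu)\ge c(n,d_0)^{k+1}$ for all $k$, with a smaller $c$.

Place such a probability on each set $E\cap L(j+\overline Q)$, $j\in\Z^n$, and let $\mu$ be their sum. Every cube $x+3LQ$ contains one of the cubes $L(j+\overline Q)$. The corresponding affine change of variables alters $[p]$ by a factor at most $C^k$. So $\lambda_k(3L)\ge c^{k+1}$, and $\mu$ is capacity-thick.
\end{proof}

\section{Observability in continuous time and the minimal time}

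In Subsections 3.1 and 3.2 we work on the line. The measure $\nu$ is thick at scale $L=1$, so that $\nu((x,x+1))\ge\gamma>0$ for all $x$. Constants may depend on $\nu$. We write
\[
W_j=[j-2,j+2],\qquad \mathcal O(t)=\int_0^t\|u(s)\|_\nu^2\dd s .
\]

\subsection{The upper bound on the line}

\begin{proposition}\label{upper}
Let $u$ solve \eqref{heat} with $n=1$, and let $0<\tau\le1$. Then, for every $T>\tau$,
\begin{align}
\|u(T)\|^2&\le e^{C/\tau}\big(1+\Phi(T-\tau)\big)^2\mathcal O(T)\qquad\text{if }\Phi(T-\tau)<\infty,\label{U1}\\
\|u(T)\|_\nu^2&\le e^{C(T+1/\tau)}\mathcal O(\tau).\label{U2}
\end{align}
\end{proposition}

Estimate \eqref{U2} requires only thickness. It will be used for products. The proof relies on the following filters in time.

\begin{lemma}\label{filter}
For $0<\eps\le1$ there is a function $\Theta$ on $[0,\infty)$, with $e^{-\eps z}\le\Theta(z)\le1$, which has the following property. If $G$ is entire and $|G(z)|\le Ae^{16\sqrt{|z|}}$, then there is a function $q$ with
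\[
\int_0^\eps q(t)e^{-zt}\dd t=\Theta(z)G(z)\quad(z\ge0),\qquad\|q\|_{L^\infty}\le Ae^{C/\eps},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Put $a=16e^{16}$, $r_0=\lceil a/\eps\rceil$ and $h_r=a(r+r_0)^{-2}$ for $r\ge1$. Then $\sum h_r\le\eps$. Let $\rho$ be the infinite convolution of the uniform probability densities on $[0,h_r]$, as in \cite[Theorem 1.3.5]{H}. It is a smooth probability density supported in $[0,\eps]$. Differentiating each of its first $i$ factors once, we find
\[
\|\rho^{(i-1)}\|_{L^\infty}\le\|\rho^{(i)}\|_{L^1}\le\prod_{r=1}^i\frac2{h_r}
=\Big(\frac2a\Big)^i\Big(\frac{(i+r_0)!}{r_0!}\Big)^2\le4^{r_0}\Big(\frac8a\Big)^i(i!)^2 .
\]
Write $G(z)=\sum g_iz^i$. Cauchy's estimate on $|z|=i^2$ gives $|g_i|\le Ae^{16i}(i!)^{-2}$. Thus $q=\sum g_i\rho^{(i)}$ converges uniformly and is bounded by $A4^{r_0}\sum(i+1)^22^{-i}$. Integration by parts gives the identity, with $\Theta(z)=\int\rho(t)e^{-zt}\dd t$.
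\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{upper}}]
By \eqref{trace} and the energy estimate, all the terms are continuous in $u_0\in L^2(\R)$. So we may take $u_0$ in the Schwartz class. Put $\eps=\tau/4$, and write
\[
\Gamma_k=\exp(C/\eps+3\eps k^2),
\]
where $C$ may be enlarged. This quantity dominates $e^{C'/\eps}(1+k)^{C'}e^{2\eps(k+1)^2}$ for any fixed $C'$.

{\it Step 1. Local Dirichlet expansions.} Let
\[
O_j(t)^2=\int_0^t\int_{|y-j|<4}|u|^2\dd\nu\dd s,\qquad\text{so that}\quad\sum_jO_j(t)^2\le8\,\mathcal O(t).
\]
By Chebyshev's inequality there are $a_j\in(j-4,j-3)$ and $b_j\in(j+3,j+4)$ such that
\[
\int_0^t|u(s,z)|^2\dd s\le3\gamma^{-1}O_j(t)^2\qquad\text{for }z\in\{a_j,b_j\}\text{ and }t\in\{\eps,T\}.
\]
Put $l_j=b_j-a_j\in(6,8)$ and $\Omega_j=\{\pi m/l_j:m\ge1\}$. The Dirichlet solution on $(a_j,b_j)$ with initial datum $u_0$ is
\[
v_j(t,y)=\sum_{\omega\in\Omega_j}A_j(\omega)e^{-\omega^2t}\sin\omega(y-a_j).
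\]
Its coefficients are bounded, so the series may be integrated termwise against bounded functions of $t$.

The difference $u-v_j$ is bounded and caloric, and it vanishes at $t=0$. By the maximum principle,
\[
|(u-v_j)(t,y)|\le\sum_{z\in\{a_j,b_j\}}\int_0^tP(t-s,|y-z|)\,|u(s,z)|\dd s,\qquad
P(t,d)=\frac{d\,e^{-d^2/(4t)}}{\sqrt{4\pi}\,t^{3/2}} .
\]
Since $\|P(\cdot,d)\|_{L^2(0,\infty)}\le1$ for $d\ge1$, we obtain
\begin{equation}\label{err}
\sup_{(0,t]\times W_j}|u-v_j|\le CO_j(t)\qquad\text{for }t\in\{\eps,T\}.
\end{equation}

{\it Step 2. Observation of one mode.} For $\omega\in\Omega_j$, the function
\[
G_j^\omega(z)=\frac{\sin(l_j\sqrt z)}{\sqrt z\,(z-\omega^2)}
\]
is entire, and it vanishes at the squares of the other elements of $\Omega_j$. Both $G_j^\omega(z)$ and $(z-\omega^2)G_j^\omega(z)$ are bounded by $Ce^{8\sqrt{|z|}}$; for the first, use the maximum principle on $|z-\omega^2|\le1$. If $|\zeta-\omega|\le\pi/12$, then $l_j|\zeta-\omega|\le2\pi/3$, and so
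\begin{equation}\label{Glow}
|G_j^\omega(\zeta^2)|\ge\frac{l_j}{3\zeta(\zeta+\omega)}\ge c(1+\omega)^{-2}.
\end{equation}
Let $k\in\mathcal K$ and $|\omega-k|\le1/4$. Integrate $v_j$ against the filter which Lemma \ref{filter} attaches to $G_j^\omega$. Only the mode $\omega$ survives. By \eqref{err} and \eqref{Glow},
\begin{equation}\label{pot}
|A_j(\omega)|\Big(\int_{W_j}\sin^2\omega(y-a_j)\dd\nu(y)\Big)^{1/2}\le\Gamma_kO_j(\eps).
\end{equation}

{\it Step 3. Comparison of neighbouring intervals.} Keep $k$ and $\omega$ as above. Let $j'=j\pm1$, and let $\omega'\in\Omega_{j'}$ be nearest to $\omega$. Then $|\omega-\omega'|\le\pi/12$. Write $A=A_j(\omega)$, $A'=A_{j'}(\omega')$ and $O=O_j(\eps)+O_{j'}(\eps)$. We claim that
\begin{equation}\label{grad}
|A|\,|\omega-\omega'|+\big||A|-|A'|\big|\le\Gamma_kO .
\end{equation}

Parametrize $W_j\cap W_{j'}$ by $r\in[0,3]$, so that the two modes read $\sin(\omega r+\phi)$ and $\sin(\omega'r+\phi')$. By \eqref{err}, we have $|v_j-v_{j'}|\le CO$ there for $t\le\eps$. For $\zeta\ge\pi/8$ and $z_1,z_2\in\mathbb C$, evaluation at $r=0$ and $r=1/\zeta$ shows that
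\begin{equation}\label{sines}
\sup_{0\le r\le3}|z_1\sin\zeta r+z_2\cos\zeta r|\ge c\,(|z_1|^2+|z_2|^2)^{1/2}.
\end{equation}

Let $F=\Theta G_j^\omega G_{j'}^{\omega'}$. Its integral representation in Lemma \ref{filter} gives $|F|+|F'|\le e^{C/\eps}$ on $[0,\infty)$. By \eqref{Glow},
\[
\min\big\{|F(\omega^2)|,|F(\omega'^2)|\big\}\ge F_k:=c(1+k)^{-4}e^{-\eps(k+1)^2}.
\]
The filter with transform $(z-\omega'^2)F(z)$ annihilates $v_{j'}$, and it keeps only the mode $\omega$ of $v_j$. Applying it to $v_j-v_{j'}$ and using \eqref{sines}, we get
\begin{equation}\label{freq}
|A|\,|\omega-\omega'|\le e^{C/\eps}F_k^{-1}O .
\end{equation}
The filter with transform $F$ gives
\[
\big|F(\omega^2)A\sin(\omega r+\phi)-F(\omega'^2)A'\sin(\omega'r+\phi')\big|\le e^{C/\eps}O\qquad(0\le r\le3).
\]
Replace $\omega$ by $\omega'$ in the first term, keeping $A$ and $\phi$. The error is at most $e^{C/\eps}(1+k)|A||\omega-\omega'|$. By \eqref{freq},
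\[
\big|A\sin(\omega'r+\phi)-A'\sin(\omega'r+\phi')\big|\le e^{C/\eps}(1+k)F_k^{-2}O .
\]
The coefficient vector on the left is $A(\cos\phi,\sin\phi)-A'(\cos\phi',\sin\phi')$. Its length is at least $||A|-|A'||$. So \eqref{sines} and \eqref{freq} prove \eqref{grad}.

{\it Step 4. A discrete Poincar\'e inequality.} Define
\[
\alpha_k(j)=\max_{\omega\in\Omega_j}|A_j(\omega)|\,(1-4|\omega-k|)_+ .
\]
By \eqref{pot}, and by \eqref{grad} used in both directions,
\[
\beta_k(j)^{1/2}\alpha_k(j)+|\alpha_k(j+1)-\alpha_k(j)|\le\Gamma_k\big(O_j(\eps)+O_{j+1}(\eps)\big).
\]
Suppose that $R:=R(k)+1$ is finite. By \eqref{Rk}, every block $I$ of $R$ consecutive integers has $R\sum_I\beta_k>1$. Hence $\min_I\alpha_k^2\le R\sum_I\beta_k\alpha_k^2$, and
\[
\max_I\alpha_k^2\le2R\sum_{j\in I}\Big(\beta_k(j)\alpha_k(j)^2+|\alpha_k(j+1)-\alpha_k(j)|^2\Big).
\]
Summing over a partition of $\Z$ into such blocks, we arrive at
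\begin{equation}\label{poin}
\|\alpha_k\|_{\ell^2(\Z)}\le(1+R(k))\,\Gamma_k\,\mathcal O(\eps)^{1/2}.
\end{equation}

{\it Step 5. Conclusion.} To $\omega\in\Omega_j$ attach $k=\lfloor8\omega\rfloor/8$. As $\pi/8>3/8$, this is an injective map from $\Omega_j$ to $\mathcal K$. It satisfies $k\le\omega$ and $|A_j(\omega)|\le2\alpha_k(j)$. So \eqref{err} gives
\[
\sup_{W_j}|u(T)|\le2\sum_{k\in\mathcal K}e^{-Tk^2}\alpha_k(j)+CO_j(T).
\]
Take the $\ell^2$ norm in $j$ and use \eqref{poin}. Since $4\eps=\tau$ and $\sum_{\mathcal K}e^{-\eps k^2}\le C\eps^{-1/2}$, we obtain \eqref{U1}.

In the same way, \eqref{err} and \eqref{pot} give
\[
\|u(T)\|_{L^2(W_j,\nu)}\le\sum_{k\in\mathcal K}e^{-Tk^2}\Gamma_kO_j(\eps)+CO_j(T).
\]
Therefore, for every $T>\tau$,
\[
\mathcal O'(T)=\|u(T)\|_\nu^2\le e^{C/\tau}\mathcal O(\tau)+C\,\mathcal O(T),
\]
with $C$ independent of $T$. Gronwall's inequality yields \eqref{U2}.
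\end{proof}

\subsection{The lower bound on the line}

\begin{proposition}\label{lower}
Let $k\in\mathcal K$, and let $R\ge1$ satisfy $R\sum_{j=i+1}^{i+R}\beta_k(j)\le1$ for some $i\in\Z$. Then some solution of \eqref{heat} with $n=1$ satisfies, for all $T>0$,
\[
\|u(T)\|^2\ge cR\,e^{-2Tk^2-CT(1+k)},\qquad\mathcal O(T)\le C(1+T)^3(1+k)^2R^{-1}.
\]
\end{proposition}

\begin{proof}
We may take $i=0$. For $1\le j\le R$, let the phase $\varphi_j(y)=\omega_jy+\phi_j$ attain the minimum in \eqref{beta}. Note that $\omega_j\ge1/8$.

{\it Step 1. Matching the phases.} Let $1\le j<R$ and $\eta_j^2=\beta_k(j)+\beta_k(j+1)$. By thickness, there are points $y\in(j-1,j)$ and $y'\in(j+1,j+2)$ at which
\[
\sin^2\varphi_j+\sin^2\varphi_{j+1}\le\eta_j^2/\gamma .
\]
At both points, the affine function $\varphi_{j+1}-\varphi_j$ is within $C\eta_j$ of $\pi\Z$. So is its increment from $y$ to $y'$. That increment has modulus at most $3/2<\pi/2$, hence at most $C\eta_j$. After adding suitable multiples of $\pi$ to $\phi_2,\phi_3,\dots$ in turn, we therefore have
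\begin{equation}\label{match}
|\omega_{j+1}-\omega_j|+\sup_{[j,j+1]}|\varphi_{j+1}-\varphi_j|\le C\eta_j .
\end{equation}

{\it Step 2. An approximate solution.} Take a smooth $\psi\ge0$, supported in $[-3/4,3/4]$, with $\sum_j\psi(y-j)=1$. Put
\[
U_j(t,y)=\frac{\min\{j,R+1-j\}}R\,e^{-\omega_j^2t}\sin\varphi_j(y),\qquad U=\sum_{j=1}^R\psi(y-j)U_j .
\]
Set also $U_0=U_{R+1}=0$ and $\eta_0=\eta_R=0$. On $[j,j+1]$, with $0\le j\le R$, we have $U=U_j+\psi(y-j-1)(U_{j+1}-U_j)$. There, by \eqref{match}, both $U_{j+1}-U_j$ and its $y$-derivative are bounded by $C(1+k)(R^{-1}+\eta_j)$, uniformly in $t\ge0$. Each $U_j$ is caloric, and $\sum\eta_j^2\le2/R$. Hence
\[
\|(\partial_t-\partial_y^2)U(t)\|^2\le C(1+k)^2R^{-1},\qquad\|U(t)\|_\nu^2\le\sum_{j=1}^R\beta_k(j)\le R^{-1}.
\]

{\it Step 3. The exact solution.} Let $u_0=U(0)$. Duhamel's formula gives
\[
\|u(t)-U(t)\|_{H^1}\le C(1+t)(1+k)R^{-1/2}.
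\]
With \eqref{trace}, this proves the bound on $\mathcal O(T)$.

Since $\psi=1$ on $[-1/4,1/4]$, we have $\|u_0\|^2\ge cR$. The function $u_0''+k^2u_0$ is bounded by $C(1+k)$ and supported in $[0,R+1]$. Thus $\|u_0'\|^2\le(k^2+C(1+k))\|u_0\|^2$. Jensen's inequality on the Fourier side gives
\[
\|u(T)\|^2\ge\|u_0\|^2\exp\big(-2T\|u_0'\|^2/\|u_0\|^2\big),
\]
which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{line} and two examples}

\begin{proof}[\textbf{Proof of Theorem \ref{line}}]
If $\mu$ is observable in some time, then it is thick by Lemma \ref{tele}, and hence so is $\nu$. Assume now that $\nu$ is thick at scale $L$. After a dilation, $L=1$.

{\it Step 1. The lower bound in (a).} Test \eqref{obs} with the solution of Proposition \ref{lower}. If $n\ge2$, multiply it by $(1+t)^{-(n-1)/2}e^{-|x'|^2/(4(1+t))}$, whose $L^2(\mu')$ norm is bounded uniformly in $t$. We find
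\[
C_{obs}(T)\ge R^2e^{-2Tk^2-C(1+T)(1+k)}\ge e^{-C(1+T)^2/\eps}R^2e^{-2(T+\eps)k^2}.
\]
Now take the supremum over $R$ and $k$.

{\it Step 2. The upper bound in (a).} For $n=1$ this is \eqref{U1}. Let $n\ge2$. Let $\widetilde u(t,y,\xi')$ be the Fourier transform of $u$ in the last $n-1$ variables, and put
\[
g(t,\xi')=\|\widetilde u(t,\cdot,\xi')\|_\nu^2,\qquad\Psi(\tau)=\int_\tau^{2\tau}\!\int g\dd\xi'\dd t\quad(0<\tau\le1).
\]
By \eqref{trace} on the line, $\Psi(\tau)\le C\|u_0\|^2$. The function $e^{t|\xi'|^2}\widetilde u$ solves the heat equation in $y$. So \eqref{U2}, with the origin of time moved to $\tau$, gives
\begin{equation}\label{future}
g(t,\xi')\le e^{C(t+1/\tau)}e^{-2(t-2\tau)|\xi'|^2}\int_\tau^{2\tau}g(s,\xi')\dd s\qquad(t>2\tau).
\end{equation}

By Theorem \ref{main}, the measure $\mu'$ satisfies \eqref{split} on $\R^{n-1}$. Apply that inequality to $u(t,y,\cdot)$, and integrate against $\mathrm d\nu(y)\dd t$ for $t\in(\tau,2\tau)$. Estimate the high frequencies by \eqref{future}, with $\tau/4$ in place of $\tau$. For some $C_0$ and all $N>0$, this yields
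\[
\Psi(\tau)\le e^{C_0(N+1/\tau)}\Big(\int_\tau^{2\tau}\|u(t)\|_\mu^2\dd t+e^{-\tau N^2/2}\Psi(\tau/4)\Big).
\]
Choose $b>0$ so large that $a:=C_0(b+1)$ satisfies $b^2\ge8a$, and take $N=b/\tau$. Then
\[
e^{-a/\tau}\Psi(\tau)-e^{-4a/\tau}\Psi(\tau/4)\le\int_\tau^{2\tau}\|u(t)\|_\mu^2\dd t .
\]
Summing over $\tau,\tau/4,\tau/16,\dots$ gives $\Psi(\tau)\le e^{a/\tau}\int_0^{2\tau}\|u(t)\|_\mu^2\dd t$.

Take $\tau=\eps/2$. Apply \eqref{U1} on the time interval $(\tau,T)$ for each $\xi'$, and then use \eqref{future}:
\begin{align*}
\|u(T)\|^2&\le e^{C/\eps}\big(1+\Phi(T-\eps)\big)^2\int_\tau^T\!\int g\dd\xi'\dd t\\
&\le e^{C(T+1/\eps)}\big(1+\Phi(T-\eps)\big)^2\Psi(\tau).
\end{align*}
Since $2\tau<T$, the upper bound follows.

{\it Step 3. Proof of (b) and (c).} The quantity $\Phi(T)$ is finite for $T>T_*$ and infinite for $T<T_*$. So (a) implies (b).

If $R(k)\le e^{C'k}$, then $\Phi(T)\le e^{C/T}$. Part (a) with $\eps=T/2$ bounds $C_{obs}(T)$ for $T\le1$, and $C_{obs}$ is nonincreasing. Conversely, suppose $C_{obs}(T)\le e^{C(1+1/T)}$. Then (a) gives $\Phi(3T/2)\le e^{C/T}$ for $T\le1$. The choice $T=1/(1+k)$ yields $R(k)\le e^{C'k}$.
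\end{proof}

\begin{corollary}\label{examples}
Let $\alpha\in(0,1)$ be irrational, and put
\[
T_\alpha=\limsup_{m\to\infty}\frac{-\ln|\sin\pi m\alpha|}{(\pi m)^2},\qquad
\nu_1=\sum_{j\in\Z}(\delta_j+\delta_{j+\alpha}),\qquad\nu_2=\sum_{j\in\Z}(\delta_j+\delta_{j\alpha}).
\]
Then $T_*=T_\alpha$ for $\nu_1$, and $T_*=T_\alpha/2$ for $\nu_2$. If $\alpha$ is algebraic, then in every dimension the measures $\nu_i\otimes\mathrm dx'$ satisfy $C_{obs}(T)\le e^{C(1+1/T)}$, although they satisfy none of (i)--(iv).
\end{corollary}

\begin{proof}
Both measures are thick at scale $1$. Let $Z=\alpha+\Z$ for $\nu_1$ and $Z=\alpha\Z$ for $\nu_2$, and put
\[
\beta^m(j)=\sum_{y\in Z\cap W_j}\sin^2(\pi my),\qquad s_m=|\sin\pi m\alpha| .
\]
If the integral in \eqref{beta} equals $I$, the atoms at $j$ and $j+1$ force $\omega$ and $\omega j+\phi$ to lie within $C\sqrt I$ of $\pi\Z$. Hence $\beta_k\ge c$, unless $|k-\pi m|\le1/2$ for some $m\ge1$. In that case $\beta_k\ge c\beta^m$. If $|k-\pi m|\le1/4$, we also have $\beta_k\le\beta^m$.

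Consider the infimum of $\sum\beta^m(j)$ over all blocks of $R$ consecutive integers. For $\nu_1$ it is comparable to $Rs_m^2$. For $\nu_2$ it is comparable to $R\min\{1,Rs_m\}^2$. Indeed, a block at the origin gives the upper bound. The lower bound follows from
\[
\sum_{i=1}^r\sin^2(\phi+ix)\ge\frac12\Big(r-\Big|\frac{\sin rx}{\sin x}\Big|\Big)\ge cr\min\{1,r|\sin x|\}^2\qquad(r\ge2).
\]
So the largest value of $1+R(k)$ for $|k-\pi m|\le1/2$ is comparable to $s_m^{-1}$ for $\nu_1$, and to $s_m^{-1/2}$ for $\nu_2$. For the other $k$, the numbers $R(k)$ are bounded. This gives the two values of $T_*$.

For algebraic $\alpha$, Liouville's theorem gives $s_m\ge cm^{-C}$, and Theorem \ref{line}(c) applies. On the other hand, in each cube $\nu_i\otimes\mathrm dx'$ is carried by finitely many hyperplanes. So for each $L$ we have $D_k(L)=0$ when $k$ is large, and (i) fails.
\end{proof}

\end{document}
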